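# Optimal load-side frequency control with saturating loads and unknown damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed load-side control can restore the frequency of a power network at minimum cost while enforcing inter-area schedules and thermal limits. The controller of Mallada, Zhao and Low does so from every initial condition and for all gains, but it uses the damping coefficient of each bus, which is poorly known. Its robustness guarantee excludes loads with a bounded range.

In this paper we prove that the same controller converges globally with bounded loads and inexact, positive damping estimates. We work in the linearized lossless model, with strongly convex costs that are smooth near an optimum interior to the load ranges. The condition is $\eta<m$, where $\eta$ weights the estimation errors by the impulse response of the network and $m\in(0,1]$ compares the responses of the loads. It does not involve the controller gains. The threshold is best possible in the worst case: periodic orbits occur with $\eta$ arbitrarily close to $m$. For loads that do not saturate, with a common damping coefficient and a common estimate, we also determine, up to its endpoints, the interval of estimates that works for all networks and gains.

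## I. Introduction

Secondary frequency control returns the frequency and the inter-area flows of a power network to their scheduled values after a disturbance. Controllable loads can share this task with generators. Zhao, Topcu, Li and Low [2] showed that the swing equations with frequency-responsive loads form a primal-dual algorithm. Mallada, Zhao and Low [1] added virtual line flows and obtained a distributed controller that also restores the nominal frequency and respects thermal limits.

The main theorem of [1] (Theorem 10 in the arXiv version) gives global convergence for every topology and all gains. It allows bounded load ranges, but each bus must know either its power imbalance or its damping coefficient $D_i$. A second result [1, Thm. 14] replaces $D_i$ by an estimate $a_i$. It requires the slope of every load response to stay above some $\underline k>0$, and it tolerates errors $\delta_i=a_i-D_i$ with

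$$\delta_i^2<4\underline k\,(D_{\min}+\delta_i). \tag{1}$$

A bounded load has $\underline k=0$, and then no estimate satisfies (1). Yet the simulations of [1], which use bounded loads, converge for every positive estimate tried.

Later work can be divided into three groups. The first retains line limits and strengthens the treatment of load limits [3], [4]. The controller of [4] uses the imbalance or the exact damping. Chen, Zhao and Li [3, Thm. 4], whose result is the closest to ours after [1], allow small damping errors provided that no load ever reaches its limit. The second group redesigns the controller to tolerate uncertain damping in a nonlinear model [5], but assumes Lipschitz marginal costs and has no load or line limits. The third uses distributed averaging [6], [7], which avoids estimating the imbalance but does not manage congestion.

*Contributions of this work:* We leave the controller and the linearized model of [1] unchanged. Under assumptions on the costs that include those of [1], we prove the following.

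1. With bounded loads, global convergence holds for all positive estimates that satisfy $\eta<m$ (Theorem 4). On any network with $n$ buses it suffices that $|\delta_i|<mD_{\min}/(2n^{3/2})$ (Corollary 5). Loads may saturate during the transient, and lines may be congested at the optimum.
2. The threshold $m$ cannot be raised, for any $m\in(0,1]$. Moreover, even with identical loads, damping and estimates, no positive tolerance is valid for all network sizes (Theorem 7). The behavior observed in the simulations of [1] therefore does not extend to all networks.
3. For loads that do not saturate, we replace (1) by a weaker condition and prove a converse (Theorem 8). For a common damping coefficient and estimate, this gives the exact interval, up to its endpoints, that is valid for all networks and gains (Corollary 9).

To our knowledge, Theorem 4 is the first global convergence result for this family of controllers that allows saturation and damping errors together.

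Our proofs build on several known ideas. The storage functions are those of [1] and [8], read as passivity properties as in [9]. The key estimate adapts the argument of Zames and Falb [10] for monotone nonlinearities, and its version for repeated nonlinearities [11], to loads that are only comparable. The periodic orbits come from a rigorous harmonic balance in the spirit of [12]. The converse in Theorem 8 is analogous to the exactness of scalings for the structured singular value with few blocks [13].

## II. Preliminaries

We write $\mathbf 1$ for the vector of ones, $|x|$ for the Euclidean norm and $\mathrm j$ for the imaginary unit.

### A. Network Model

The network is a connected graph with $n$ buses, incidence matrix $C$ and diagonal matrix of susceptances $B\succ0$. Let $F=BC^T$ and $L=CF$. Both matrices have kernel $\operatorname{span}\mathbf 1$. The frequency deviations $\omega$ and line flows $P$ obey

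$$M\dot\omega=P^{in}-d-D\omega-CP,\qquad \dot P=F\omega. \tag{2}$$

Here $P^{in}$ is a constant injection, $d$ is the controllable load, and $M$ and $D$ are diagonal. We have $D_i>0$ at every bus and set $D_{\min}=\min_iD_i$. Generator buses $i\in\mathcal G$ have $M_i>0$, and load buses $i\in\mathcal L$ have $M_i=0$. Flows arise from phase angles, so $P(t)\in\operatorname{range}F$ throughout. Note that $C$ is injective on $\operatorname{range}F$.

### B. Operational Constraints

The inter-area schedules and thermal limits are

$$\hat CP=\hat P,\qquad \underline P\le P\le\overline P, \tag{3}$$

where $\hat CP$ lists the net exports of the control areas. Let $H$ stack the matrices $\hat CF$, $F$ and $-F$, and let $h=(\hat P,\overline P,-\underline P)$. Let $\mathcal I$ index the rows of the last two blocks. For $P=F\phi$, condition (3) says that $(H\phi-h)_r\le0$ for $r\in\mathcal I$ and $(H\phi-h)_r=0$ otherwise.

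## III. Optimal Load-side Control

**Problem 1 (OLC).** Minimize $\sum_ic_i(d_i)$ over $(d,\phi)$, subject to $P^{in}-d=L\phi$ and to (3) with $P=F\phi$.

**Assumption 1 (Cost function).** Each $c_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and strongly convex. Its domain is the load range $\mathcal D_i$.

**Assumption 2 (Interior optimum).** OLC is feasible. Its optimal load $d^*$ has $d_i^*$ in the interior of $\mathcal D_i$, and $c_i$ is $C^2$ near $d_i^*$.

The barrier costs of [1] satisfy both assumptions under the feasibility hypothesis made there. So do quadratic costs with hard limits that are not binding at the optimum.

The *response* of load $i$ is $f_i(\xi)=\arg\min_d\{c_i(d)-\xi d\}$. It is nondecreasing and Lipschitz. The controller of [1], with damping estimates $A=\operatorname{diag}(a_i)\succ0$, is

$$\begin{aligned}
\dot\lambda&=Z\,(M\dot\omega+A\omega+CP-L\phi), & \dot\mu&=Y\,[H\phi-h]^+_\mu,\\
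\dot\phi&=X\,(L\lambda-H^T\mu), & d_i&=f_i(\lambda_i+\omega_i).
\end{aligned} \tag{4}$$

The gains $Z=\operatorname{diag}(\zeta_i)$, $X=\operatorname{diag}(\chi_i)$ and $Y$ are positive diagonal matrices. The vector $\mu$ collects the multipliers called $(\pi,\rho^+,\rho^-)$ in [1], and $\mu_{\mathcal I}(0)\ge0$. The projection $[y]_\mu^+$ replaces $y_r$ by zero when $r\in\mathcal I$, $\mu_r=0$ and $y_r<0$.

Let $\Delta=A-D=\operatorname{diag}(\delta_i)$. By (2), the equation for $\lambda$ is equivalent to

$$Z^{-1}\dot\lambda=P^{in}-d+\Delta\omega-L\phi. \tag{5}$$

At a load bus, (2) determines $\omega_i$ as a Lipschitz function of $(\lambda_i,P)$. The closed loop is therefore a projected dynamical system with a globally Lipschitz field and state $z=(\omega_{\mathcal G},P,\lambda,\phi,\mu)$. It has a unique absolutely continuous solution on $[0,\infty)$ from each initial state [14]. Relations involving time derivatives are understood almost everywhere.

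Let $\lambda_i^*=c_i'(d_i^*)$. Since the constraints of OLC are affine, there are $\phi^*$ and $\mu^*$ such that $(d^*,\phi^*)$ is feasible and

$$L\lambda^*=H^T\mu^*,\qquad \mu^*_{\mathcal I}\ge0,\qquad \mu^{*T}(H\phi^*-h)=0. \tag{6}$$

The flow $P^*=F\phi^*$ is unique. Let $\mathcal Z^*$ be the set of all points $(0,P^*,\lambda^*,\phi^*,\mu^*)$ obtained in this way. They are equilibria for every $A$.

We say that the closed loop **converges globally** if every point of $\mathcal Z^*$ is Lyapunov stable and every trajectory converges to a point of $\mathcal Z^*$. In that case $\omega\to0$, $d\to d^*$, and the limiting flows satisfy (3).

Fix $z^*\in\mathcal Z^*$ and mark deviations from it by a tilde. Define

$$u=\tilde\lambda+\omega,\qquad \tilde f_i(r)=f_i(\lambda_i^*+r)-d_i^*,\qquad q_i=d_i-d_i^*=\tilde f_i(u_i).$$

These quantities do not depend on the choice of $z^*$, and $\tilde f_i'(0)=1/c_i''(d_i^*)>0$. The storage functions of the network and the controller are

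$$W_p=\tfrac12\big(\omega^TM\omega+\tilde P^TB^{-1}\tilde P\big),\qquad
W_c=\tfrac12\big(\tilde\lambda^TZ^{-1}\tilde\lambda+\tilde\phi^TX^{-1}\tilde\phi+\tilde\mu^TY^{-1}\tilde\mu\big).$$

Their sum $W$ is a positive definite quadratic form in $z-z^*$. The proofs of all lemmas are given in the Appendix.

**Lemma 1 (Dissipation).** *Along every trajectory,*

$$\dot W_p=-\omega^T(D\omega+q),\qquad \dot W_c\le\tilde\lambda^T(\Delta\omega-q).$$

**Lemma 2 (Convergence criterion).** *Suppose there is a constant $\kappa$ such that, for every $z^*\in\mathcal Z^*$ and every trajectory,*

$$\sup_{t\ge0}W(t)\le\kappa W(0)\qquad\text{and}\qquad\int_0^\infty\big(|\omega|^2+u^Tq\big)\,dt<\infty .$$

*Then the closed loop converges globally.*

## IV. Convergence under Uncertainty

Our condition compares one number that describes the loads with another that describes the estimation error.

For $r\ge0$, let $\bar f(r)=\max_{i,\pm}|\tilde f_i(\pm r)|$. The **balance** of the loads is

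$$m=\inf_{r>0}\ \min_{i,\pm}\ \frac{|\tilde f_i(\pm r)|}{\bar f(r)}. \tag{7}$$

*If all load ranges are bounded, then $0<m\le1$.* Indeed, $r\mapsto|\tilde f_i(\pm r)|$ is then nondecreasing, Lipschitz and bounded, with a positive derivative at $0$. It therefore lies between two positive multiples of $\min(r,1)$.

For example, suppose load $i$ responds with slope $k_i$ until it reaches a hard limit. Then $m=\min(k_{\min}/k_{\max},\,b_{\min}/b_{\max})$, where $b_{\min}$ and $b_{\max}$ are the smallest and largest distances from an optimal load to one of its limits.

The deviations of the network obey the linear system

$$M\dot\omega=-q-D\omega-C\tilde P,\qquad \dot{\tilde P}=F\omega. \tag{8}$$

Its transfer function from $-q$ to $\omega$ is the symmetric matrix $G(s)=(Ms+D+L/s)^{-1}$. Let $g_{ij}$ be the impulse response of $G_{ij}$, and let $\Gamma_{ij}$ be its $L^1$ norm. At a load bus, $g_{ii}$ contains an impulse of mass $1/D_i$, which we count in $\Gamma_{ii}$.

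**Lemma 3 (Network gain).** *With $q=0$, system (8) is exponentially stable on $\{\tilde P\in\operatorname{range}F\}$. Moreover, $\sum_j\Gamma_{ij}\le2n^{3/2}/D_{\min}$ for every $i$.*

The **mismatch gain** is the largest row or column sum of the matrix $(|\delta_i|\Gamma_{ij})$:

$$\eta=\max\Big\{\max_i\sum_j|\delta_i|\Gamma_{ij},\ \max_j\sum_i|\delta_i|\Gamma_{ij}\Big\}. \tag{9}$$

We can now state the main result.

**Theorem 4 (Global convergence).** *Let Assumptions 1 and 2 hold and let $a_i>0$ for all $i$. If $\eta<m$, then the closed loop (2), (4) converges globally for all gains $X$, $Y$, $Z$.*

*Proof.* The function $W$ need not decrease, so we bound its increments over time. The proof has three steps.

**Step 1:** We isolate the one term of $\dot W$ that has no sign.

**Step 2:** We show that its integral is dominated by the dissipation in the loads, apart from a transient.

**Step 3:** We absorb the transient and apply Lemma 2.

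**Proof of step 1:** Add the relations of Lemma 1 and substitute $\tilde\lambda=u-\omega$. Since $D+\Delta=A$,

$$\dot W\le-\omega^TA\omega-u^Tq+u^T\Delta\omega. \tag{10}$$

By (8), $\omega=\omega^0-g*q$, where $\omega^0$ is the free response of the network. Lemma 3 gives $\int_0^\infty|\omega^0|\,dt\le\kappa_1\sqrt{W(0)}$.

We also have $|u|\le\kappa_2\sqrt W$. This is immediate at generator buses. At a load bus, (8) reads $D_iu_i+\tilde f_i(u_i)=D_i\tilde\lambda_i-(C\tilde P)_i$. Both terms on the left have the sign of $u_i$, so $|u_i|\le|\tilde\lambda_i|+|(C\tilde P)_i|/D_i$. The constants $\kappa_1,\kappa_2$ depend on neither the trajectory nor $z^*$.

**Proof of step 2:** For $x\ge0$, define

$$\Phi(x)=\int_0^x\bar f(r)\,dr,\qquad \Psi(x)=x\bar f(x)-\Phi(x).$$

Because $\bar f$ is nonnegative and nondecreasing, both functions are nonnegative and $\Phi$ is convex. The tangent inequality $\Phi(x)\ge\Phi(y)+\bar f(y)(x-y)$ says that $x\bar f(y)\le\Phi(x)+\Psi(y)$. Since $|q_j|\le\bar f(|u_j|)$, it follows that

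$$|u_i(t)|\,|q_j(t-\tau)|\le\Phi(|u_i(t)|)+\Psi(|u_j(t-\tau)|).$$

Integrate this against $|\delta_i|\,|g_{ij}|(d\tau)\,dt$ over $0\le\tau\le t\le T$, and sum over $i$ and $j$. We obtain

$$\begin{aligned}
\int_0^T\big|u^T\Delta\,(g*q)\big|\,dt
&\le\sum_{i,j}|\delta_i|\Gamma_{ij}\int_0^T\big[\Phi(|u_i|)+\Psi(|u_j|)\big]dt\\
&\le\eta\sum_i\int_0^T|u_i|\,\bar f(|u_i|)\,dt\\
&\le\frac\eta m\int_0^Tu^Tq\,dt .
\end{aligned} \tag{11}$$

The first line uses Tonelli's theorem and $\Phi,\Psi\ge0$. The second uses the row sums in (9) for $\Phi$ and the column sums for $\Psi$. The third follows from (7) and $u_iq_i=|u_i||q_i|$.

**Proof of step 3:** Let $\overline W(T)=\max_{[0,T]}W$ and $\kappa_3=\kappa_1\kappa_2\max_i|\delta_i|$. Integrating (10) and using (11) gives

$$W(T)+\int_0^T\Big[\omega^TA\omega+\Big(1-\frac\eta m\Big)u^Tq\Big]dt\le W(0)+\kappa_3\sqrt{W(0)\,\overline W(T)}. \tag{12}$$

The integrand is nonnegative, the right side is nondecreasing in $T$, and $W(0)\le\overline W(T)$. Hence

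$$\overline W(T)\le(1+\kappa_3)\sqrt{W(0)\,\overline W(T)},$$

that is, $\overline W(T)\le(1+\kappa_3)^2W(0)$ for all $T$. The integral in (12) is therefore bounded in $T$. Since $A\succ0$ and $\eta<m$, both hypotheses of Lemma 2 hold. ∎

**Corollary 5 (A tolerance for every network).** *Let Assumptions 1 and 2 hold, with bounded load ranges. Whatever the topology, inertias, susceptances and gains, the closed loop converges globally if*

$$\max_i|a_i-D_i|<\frac{m\,D_{\min}}{2n^{3/2}}.$$

*Proof.* The bound implies $a_i>0$. Since $\Gamma_{ij}=\Gamma_{ji}$, Lemma 3 bounds both sums in (9) and gives $\eta<m$. ∎

## V. Tightness of the Condition

We now show that the threshold in Theorem 4 cannot be raised, and that some dependence on $n$ in Corollary 5 is unavoidable.

Fix any even cost $c$ that satisfies Assumption 1, is $C^2$ near $0$, and has a domain with endpoints $\pm1$. Its response $f$ is odd and tends to $\pm1$. The barrier cost with $f(\xi)=\frac2\pi\arctan\xi$ is one example.

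Given $m\in(0,1]$, an **$m$-star** is the following system:

- A hub $0$ is joined to $N\ge2$ leaves by lines of equal susceptance $b$. The leaves have equal inertias, possibly zero.
- There is one control area, $P^{in}=0$, and $D=I$.
- The leaves have cost $c$. The hub has cost $m\,c(d/m)$, and hence response $mf$.

Then $d^*=\lambda^*=0$, and the balance (7) equals $m$. We take the thermal limits larger than the real and virtual flows of the orbits constructed below, so that $\mu\equiv0$ on them.

**Lemma 6 (Periodic orbits).** *Consider an $m$-star. Let $w=(w_0,-1,\dots,-1)$ with $w_0>0$, let $\bar q=(m,-1,\dots,-1)$, and let $\Delta_0$ be a diagonal matrix whose leaf entries are equal. Suppose that the denominator of*

$$\delta^\circ=-\frac{w^T\bar q}{w^T\Delta_0\operatorname{Re}G(\mathrm j)\,\bar q} \tag{13}$$

*is nonzero. Set $\zeta_0=w_0/N$, and $\zeta_i=1$ at the leaves. Then every neighborhood of $\delta^\circ$ contains a $\delta$ such that, for $\Delta=\delta\Delta_0$ and some $X=\chi I\succ0$, the closed loop has a periodic solution with nonconstant $\omega$.*

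**Theorem 7 (Tightness).** *Let $m\in(0,1]$.*

*(a) For every $\varepsilon>0$ there is an $m$-star, with positive estimates and gains, that satisfies $\eta<m+\varepsilon$ and has a periodic solution with nonconstant $\omega$.*

*(b) For every $N\ge2$ there is an $m$-star with $N$ leaves and positive gains that has such a solution for a common estimate $a_i=a>0$ with*

$$1-\frac{5m}{\sqrt N}<a<1.$$

*Proof.* **Part (a).** Let the leaves be load buses, and let only the hub have an error, so that $\Delta_0=\operatorname{diag}(1,0,\dots,0)$. By (8), the flow into leaf $i$ is $b(\omega_0+q_i)/(s+b)$. Substituting this in the equation of the hub gives

$$G_{00}(s)=\frac{s+b}{p(s)},\qquad G_{0i}(s)=\frac b{p(s)},\qquad p(s)=(M_0s+1)(s+b)+Nb .$$

Suppose $M_0b\ge4(N+1)$. The discriminant $(M_0b+1)^2-4M_0b(N+1)$ of $p$ is then positive. Its roots $-s_1,-s_2$ satisfy $(M_0s+1)(s+b)<0$, so they lie in $(-b,-1/M_0)$. Thus $G_{0i}$ has a nonnegative impulse response. So does

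$$G_{00}(s)=\frac1{M_0(s+s_1)}\Big(1+\frac{b-s_2}{s+s_2}\Big).$$

Consequently

$$\Gamma_{0j}=G_{0j}(0)=\frac1{N+1}\ \text{ for all } j,\qquad\text{and}\qquad\eta=|\delta_0|. \tag{14}$$

Now take $M_0=4(N+1)/b$ and let $b\to\infty$. Then $G_{0j}(\mathrm j)\to1/(N+1)$ for all $j$. If also $w_0\to\infty$, (13) gives

$$\delta^\circ=\frac{m+N/w_0}{\operatorname{Re}\big(NG_{01}(\mathrm j)-mG_{00}(\mathrm j)\big)}\ \longrightarrow\ m\,\frac{N+1}{N-m}.$$

Choose $N$, and then $b$ and $w_0$, so that $0<\delta^\circ<m+\varepsilon$. Lemma 6 and (14) complete the argument.

**Part (b).** Take $\Delta_0=I$, $b=1$, $w_0=N/m$, $M_0=N+\sqrt N$, and $M_i=1+\sqrt N$ at the leaves. Then $G(\mathrm j)^{-1}=I+\mathrm j(M-L)$.

The vectors $v_\pm=(\sqrt N,\pm1,\dots,\pm1)$ are orthogonal, have squared norm $2N$, and satisfy $(M-L)v_-=0$ and $(M-L)v_+=2\sqrt N\,v_+$. On their span, which contains $\bar q$,

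$$\operatorname{Re}G(\mathrm j)=\frac1{2N}\Big(v_-v_-^T+\frac{v_+v_+^T}{1+4N}\Big).$$

Put $x=\sqrt N/m>1$. Then

$$w^T\bar q=2N,\qquad w^Tv_\mp=N(x\pm1),\qquad v_\mp^T\bar q=\pm N(x\pm1)/x .$$

Substituting in (13),

$$\delta^\circ=-\frac{4x}{(x+1)^2-(x-1)^2/(1+4N)} .$$

The denominator exceeds both $(x+1)^2-(x-1)^2=4x$ and $\frac45x^2$. Hence $-\min(1,5/x)<\delta^\circ<0$, and Lemma 6 applies with $a=1+\delta$. ∎

For $m=1$, all buses in part (b) have the same cost, damping, estimate and gains. The cost $c$ was arbitrary, so making the responses steeper does not restore a tolerance independent of $N$.

## VI. Loads without Saturation

When the slopes of the responses are bounded away from zero, there is a tolerance that does not depend on the network. Let $k_i(r)=\tilde f_i(r)/r$, with $k_i(0)=\tilde f_i'(0)$. This function is continuous and positive. For positive scalars $D,a,k$, define

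$$\gamma_\pm(D,a,k)=\frac{\big(\sqrt{k+D}\pm\sqrt a\big)^2}{k}.$$

For $\gamma>0$, we have $\gamma_-<\gamma<\gamma_+$ exactly when $\sqrt{k+D}$, $\sqrt a$ and $\sqrt{\gamma k}$ are the sides of a nondegenerate triangle. Equivalently,

$$(\gamma k+k+D-a)^2<4\gamma k(k+D). \tag{15}$$

**Theorem 8 (Network-independent condition).** *Let Assumptions 1 and 2 hold and let $a_i>0$ for all $i$.*

*(a) Suppose one number $\gamma$ satisfies $\gamma_-(D_i,a_i,k_i(r))<\gamma<\gamma_+(D_i,a_i,k_i(r))$ for all $i$ and all $r\in\mathbb R$. Then the closed loop converges globally for all gains.*

*(b) Let $c_i(d)=d^2/(2k_i)$ and $P^{in}=0$, with one control area and $\underline P<0<\overline P$. Suppose buses $1$ and $2$ have a common neighbor and $\gamma_+(D_1,a_1,k_1)<\gamma_-(D_2,a_2,k_2)$. Then there are positive inertias, susceptances and gains for which the optimal equilibria are unstable.*

At $\gamma=1$, (15) becomes $\delta^2<4k(D+\delta)$. This holds when $\delta=0$, and it follows from (1) when $k\ge\underline k$. Part (a) thus contains Theorems 10 and 14 of [1].

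*Proof.* **Part (a).** Let $V=\gamma W_p+W_c$, and write $k_i$ for $k_i(u_i)$, so that $q_i=k_i(\tilde\lambda_i+\omega_i)$. Lemma 1 gives

$$-\dot V\ge\sum_i\Big[k_i\tilde\lambda_i^2+(\gamma k_i+k_i-\delta_i)\tilde\lambda_i\omega_i+\gamma(k_i+D_i)\omega_i^2\Big].$$

Each quadratic form is positive definite by (15). Hence $V$ is nonincreasing, which gives the first hypothesis of Lemma 2. Along a given trajectory $u$ is bounded, so the forms are uniformly positive definite. Therefore $\omega$ and $\tilde\lambda$ are square integrable. Since the responses are Lipschitz, the second hypothesis follows.

**Part (b).** Call the common neighbor $0$. We proceed in three steps.

**Step 1:** We find two mode shapes along which both storage functions gain energy.

**Step 2:** We tune the network and the controller on buses $0,1,2$ to resonate in these shapes.

**Step 3:** We locate an unstable eigenvalue and attach the remaining buses.

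**Proof of step 1:** For one bus and real $(v,w)$, consider the pair

$$\Pi(v,w)=\big(\,(k+D)v^2+kvw,\ \ kw^2+(k+D-a)vw\,\big).$$

For $v=1$ and $kw=-(k+D)\mp\sqrt{a(k+D)}$, substitution gives

$$\Pi=\mp\sqrt{a(k+D)}\,(1,-\gamma_\pm).$$

Let $\gamma_1$ be the value of $\gamma_+$ at bus $1$, let $\gamma_2$ be the value of $\gamma_-$ at bus $2$, and choose $\tau\in(\gamma_1/\gamma_2,1)$. By scaling, we obtain $(v_1,w_1)$ with $\Pi=(-1,\gamma_1)$ and $(v_2,w_2)$ with $\Pi=\tau(1,-\gamma_2)$. These four numbers are nonzero, and both entries of the sum of the two pairs are negative.

Choose $v_0\ne0$ with $v_0(v_1+v_2)\le0$ and $|v_0|<\min(|v_1|,|v_2|)$. Choose $w_0$ in the same way. If both are small enough, the vectors $v,w\in\mathbb R^3$ satisfy, with $K=\operatorname{diag}(k_i)$,

$$0<v^T(K+D)v<-v^TKw,\qquad 0<w^TKw<-w^T(K-\Delta)v. \tag{16}$$

**Proof of step 2:** Let $L^0$ be the Laplacian of the path $1$–$0$–$2$ with unit weights. By the choice of $v_0$ and $w_0$, the numbers $M_i^0=(L^0v)_i/v_i$ and $J_i^0=(L^0w)_i/w_i$ are positive. The kernel of $M^0-L^0$ is spanned by $v$, because rows $1$ and $2$ force $x_i=(v_i/v_0)x_0$. Likewise, the kernel of $J^0-L^0$ is spanned by $w$.

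Set $M=M^0/\epsilon$ and $Z^{-1}=J^0/\epsilon$, and give both lines susceptance $1/\epsilon$. Set $\chi_1=\chi_2=\epsilon$ and, for now, $\chi_0=0$. Then $L=LXL=L^0/\epsilon$. With $\mu=0$, the closed loop is linear near equilibrium. A number $s\ne0$ is one of its eigenvalues if

$$\det\left[\begin{pmatrix}M^0s+L^0/s&0\\0&J^0s+L^0/s\end{pmatrix}+\epsilon\begin{pmatrix}K+D&K\\K-\Delta&K\end{pmatrix}\right]=0. \tag{17}$$

**Proof of step 3:** Put $s=\mathrm j+\epsilon\sigma$. Then

$$M^0s+L^0/s=\mathrm j(M^0-L^0)+\epsilon\sigma(M^0+L^0)+O(\epsilon^2),$$

and similarly for $J^0$. At $\epsilon=0$, the matrix in (17) vanishes on the span of $(v,0)$ and $(0,w)$ and is invertible on its orthogonal complement. Taking a Schur complement shows that the determinant, divided by $\epsilon^2$, converges locally uniformly in $\sigma$ to a nonzero multiple of

$$\det\begin{pmatrix}2\sigma\,v^TM^0v+v^T(K+D)v&v^TKw\\w^T(K-\Delta)v&2\sigma\,w^TJ^0w+w^TKw\end{pmatrix}.$$

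This real quadratic has a positive leading coefficient, and by (16) it is negative at $\sigma=0$. It therefore has a positive root. By Hurwitz's theorem, (17) has a root with $\operatorname{Re}s>0$ for small $\epsilon>0$.

Fix such an $\epsilon$. Give the other buses any positive inertias and gains, and give the other lines zero susceptance. In the coordinates $(\theta,\omega,\lambda,\phi)$, where $P=F\theta$ and $\dot\theta=\omega$, the closed-loop matrix depends continuously on $B$ and $X$. An unstable eigenvalue therefore persists when $\chi_0$ and the remaining susceptances are made small and positive. Its eigenvector has $\omega\ne0$, since $\omega=0$ would force $\theta$, $\lambda$ and $\phi$ to vanish in turn. ∎

**Corollary 9 (Exact interval).** *Let $D_i=D$ and $a_i=a>0$ at every bus. Consider all systems that satisfy Assumptions 1 and 2 and have $k_i(r)\in[\underline k,\overline k]$, where $\underline k>0$. They all converge globally if*

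$$\big|\sqrt{\underline k+D}-\sqrt a\big|<\sqrt{\underline k/\overline k}\,\Big(\sqrt{\overline k+D}+\sqrt a\Big). \tag{18}$$

*If the reverse strict inequality holds, one of them, with three buses, is unstable.*

*Proof.* Condition (18) says that $\gamma_-(\underline k)<\gamma_+(\overline k)$. Since $\gamma_+$ decreases in $k$, any $\gamma$ slightly below $\gamma_+(\overline k)$ satisfies (15) at both $\underline k$ and $\overline k$. The left side of (15) minus the right side is convex in $k$, because its $k^2$ coefficient is $(\gamma-1)^2$. So (15) holds on the whole interval, and Theorem 8(a) applies. For the converse, apply Theorem 8(b) with $k_1=\overline k$ and $k_2=\underline k$. ∎

In this setting, (1) is (18) with the right side replaced by the strictly smaller number $\sqrt{\underline k}$. When $\underline k=\overline k$, condition (18) admits every $a>0$.

## VII. Numerical Illustrations

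The following examples are computed in closed form.

*Saturating loads.* Take the star network in the proof of Theorem 7(a), with $M_0b\ge4(N+1)$ and an error only at the hub. Give all buses the same quadratic cost and hard limits $[-1,1]$, and suppose the disturbance yields $d_i^*=1/3$. Then $m=1/2$. By (14) and Theorem 4, every $a_0\in(0.5,1.5)$ gives global convergence, for all $N$ and all gains. Condition (1) admits no estimate here.

*Loads without saturation.* Let $D=0.2$, $\underline k=0.05$ and $\overline k=0.1$. Condition (1) gives approximately $0.076<a<0.524$. The exact interval (18) is approximately $0.0044<a<9.18$.

*An explicit oscillation.* Take two buses with $c_i(d)=d^2/2$, $D_i=1$, $a_1=1$ and $P^{in}=0$. Condition (1) gives approximately $0.17<a_2<5.83$. Theorem 8(a) gives $0<a_2<9+4\sqrt2\approx14.66$. Now let $a_2=16$, $M_i=B_{12}=2$, $\zeta_i=1/2$ and $\chi_i=1/4$, with one area and loose thermal limits. Substitution shows that

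$$\omega=(2\cos t,\ \sin t),\qquad\lambda=(-6\cos t,\ 2\sin t),$$

$$P=2\cos t+4\sin t,\qquad F\phi=4\cos t-12\sin t$$

solves the closed loop.

## VIII. Concluding Remarks

In the linearized model, the controller of [1] tolerates damping errors even when its loads saturate, provided the optimal loads are interior to their ranges. The sufficient condition $\eta<m$ is independent of the gains, and its threshold cannot be raised.

This tightness is a worst-case statement: a particular network with particular gains may tolerate more. The balance $m$ depends on the disturbance, and it tends to zero as an optimal load approaches a limit. For fixed $m$ and unit damping, the tolerance common to all networks with $n$ buses lies between constant multiples of $n^{-3/2}$ and $n^{-1/2}$. We have not determined the exponent, nor the cases $\eta=m$ and equality in (18).

## Appendix

### A. Proof of Lemma 1

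By (8),

$$\dot W_p=\omega^T(-q-D\omega-C\tilde P)+\tilde P^TC^T\omega,$$

which is the first claim.

If the projection alters row $r$ of a vector $y$, then $\tilde\mu_r=-\mu_r^*\le0$ and $y_r<0$. Hence $\tilde\mu^T[y]^+_\mu\le\tilde\mu^Ty$. Using (5) and (6),

$$\begin{aligned}
\dot W_c&\le\tilde\lambda^T(\Delta\omega-q-L\tilde\phi)+\tilde\phi^T(L\tilde\lambda-H^T\tilde\mu)+\tilde\mu^T(H\phi-h)\\
&=\tilde\lambda^T(\Delta\omega-q)+\mu^T(H\phi^*-h).
\end{aligned}$$

The last term is nonpositive, because $\phi^*$ is feasible and $\mu_{\mathcal I}\ge0$. ∎

### B. Proof of Lemma 2

The first hypothesis gives Lyapunov stability and boundedness. Along a trajectory, $z$ is therefore Lipschitz in time. So are $\omega$, $u$, $q$, $\dot\omega_{\mathcal G}$, $\dot\lambda$ and $\dot\phi$, which are Lipschitz functions of $z$.

By the second hypothesis and Barbalat's lemma, $\omega\to0$ and $u^Tq\to0$. Since $r\tilde f_i(r)>0$ for $r\neq0$ and $u$ is bounded, $u\to0$. Thus $\lambda\to\lambda^*$ and $q\to0$.

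Barbalat's lemma now gives $\dot\omega_{\mathcal G}\to0$ and $\dot\lambda\to0$. By (8), $C\tilde P\to0$, and so $P\to P^*$. By (5), $L\tilde\phi\to0$. The quantity $\mathbf 1^TX^{-1}\phi$ is constant, because $L\mathbf 1=0$ and $H\mathbf 1=0$. Hence $\phi$ converges to some $\phi^\infty\in\phi^*+\operatorname{span}\mathbf 1$. One more application of Barbalat's lemma gives $\dot\phi\to0$, that is, $H^T\mu\to L\lambda^*$.

If $(H\phi^\infty-h)_r<0$, then after some time $\mu_r$ decreases at a rate bounded away from zero whenever it is positive. It therefore reaches zero and stays there. It follows that every limit point of the trajectory satisfies (6) and belongs to $\mathcal Z^*$.

Take such a limit point as $z^*$, and choose $t_k\to\infty$ with $z(t_k)\to z^*$. The first hypothesis, applied from time $t_k$, gives $\sup_{t\ge t_k}W(t)\le\kappa W(t_k)\to0$. ∎

### C. Proof of Lemma 3

For $q=0$ we have $\dot W_p=-\omega^TD\omega$. If $\omega\equiv0$, then $C\tilde P=0$ and so $\tilde P=0$. By LaSalle's principle, the linear system (8) is exponentially stable. Its order is at most $2n-1$.

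We use two standard facts [15]. Let a stable rational transfer matrix have Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $\tilde g$ be the impulse response of its strictly proper part.

- We have $\int_0^\infty\|\tilde g(t)\|\,dt\le2\sum_k\sigma_k$.
- The value $\sigma_1$ is at most the $H_\infty$ distance from the transfer matrix to any constant matrix.

For real $\Omega\ne0$, the matrix $S=D^{-1/2}(\Omega M-L/\Omega)D^{-1/2}$ is real and symmetric, and

$$G(\mathrm j\Omega)-\tfrac12D^{-1}=\tfrac12D^{-1/2}(I-\mathrm jS)(I+\mathrm jS)^{-1}D^{-1/2}.$$

The factor $(I-\mathrm jS)(I+\mathrm jS)^{-1}$ is unitary. Each row of $G$ therefore has $\sigma_1\le1/(2D_{\min})$, and hence $\int_0^\infty|\tilde g|\,dt\le(2n-1)/D_{\min}$. Passing to the $\ell^1$ norm of the row and adding the possible impulse gives

$$\sum_j\Gamma_{ij}\le\frac{1+(2n-1)\sqrt n}{D_{\min}}\le\frac{2n^{3/2}}{D_{\min}}.\qquad∎$$

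### D. Proof of Lemma 6

We look for a solution of large amplitude $R$ on which the loads are close to square waves.

*Reduction.* Let $\mathcal S$ be the plane of vectors whose leaf entries are equal. It is spanned by $\mathbf 1$ and $w$, and it is preserved by $M$, $L$, $Z$, $\Delta_0$ and the load responses. Put $\ell=(N,-1,\dots,-1)$. Then

$$Z^{-1}w=\ell,\qquad \mathbf 1^T\ell=0,\qquad w^T\ell>0,\qquad L^2w=b^2(N+1)(w_0+1)\,\ell .$$

Choosing $\chi>0$ is the same as choosing $\nu=\chi b^2(N+1)(w_0+1)>0$.

Let $\mathcal H$ be the Hilbert space of locally square integrable functions $x:\mathbb R\to\mathcal S$ with $x(t+\pi)=-x(t)$. Write $x(t)=\sum_{l=1,3,\dots}\operatorname{Re}(\hat x_le^{\mathrm jlt})$. For $q\in\mathcal H$, the network equations are solved by $\hat\omega_l=-G(\mathrm jl)\hat q_l$, with $P$ the antiperiodic primitive of $F\omega$.

Let $y=\delta\Delta_0\omega-q$ and $\lambda=\alpha\mathbf 1+\beta w$, and let $\phi$ be the antiperiodic primitive of $\chi L\lambda$. Taking inner products of (5) with $\mathbf 1$ and $w$ shows that (5) is equivalent to

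$$\mathrm jl\,(\mathbf 1^TZ^{-1}\mathbf 1)\,\hat\alpha_l=\mathbf 1^T\hat y_l,\qquad \mathrm j\,(l-\nu/l)\,(w^T\ell)\,\hat\beta_l=w^T\hat y_l\qquad(l=1,3,\dots). \tag{19}$$

*Choice of parameters.* Let $q^\circ(t)=\bar q\operatorname{sgn}(\cos t)$, so that $\hat q_1^\circ=4\bar q/\pi$. For $q$ in a closed ball $\mathcal B\subset\mathcal H$ around $q^\circ$, set

$$\delta=\frac{\operatorname{Re}(w^T\hat q_1)}{\operatorname{Re}(w^T\Delta_0\hat\omega_1)},\qquad \hat\beta_1=R,\qquad \nu=1-\frac{\operatorname{Im}(w^T\hat y_1)}{R\,w^T\ell}.$$

At $q=q^\circ$ this gives $\delta=\delta^\circ$. Take $\mathcal B$ so small that on it $\hat q_1\ne0$, and $\delta$ is continuous, bounded and in the prescribed neighborhood of $\delta^\circ$.

The choice of $\delta$ makes $\operatorname{Re}(w^T\hat y_1)=0$. The choice of $\nu$ then makes the second equation in (19) hold for $l=1$. For large $R$ we have $\nu\in[\frac12,2]$ on $\mathcal B$, so $l-\nu/l\ge l/2$ for $l\ge3$. The remaining equations in (19) thus define $\alpha$ and $\beta$. Moreover, $\lambda-Rw\cos t$ is bounded in the Sobolev space $H^1(0,2\pi)$, uniformly in $q\in\mathcal B$ and in large $R$.

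*Fixed point.* It remains to arrange that $q_i=f_i(\lambda_i+\omega_i)$. The matrix $G(\infty)$ is diagonal and nonnegative. Put $\xi=\lambda+\omega+G(\infty)q$. The required equation is $q_i=f_i(\xi_i-G_{ii}(\infty)q_i)$. It has a unique solution $q_i=\check f_i(\xi_i)$, where $\check f_i$ is odd and Lipschitz and has the same limits at $\pm\infty$ as $f_i$.

Since $G(\mathrm jl)-G(\infty)=O(1/l)$, we have $\xi=Rw\cos t+e$, where $e$ is bounded in $H^1$, and hence in the supremum norm, uniformly in $q$ and $R$.

Define $\mathcal T(q)=(\check f_i(\xi_i))_i\in\mathcal H$. Each $w_i$ has the sign of $\bar q_i$. By dominated convergence, $\mathcal T(q)\to q^\circ$ in $\mathcal H$ as $R\to\infty$, uniformly on $\mathcal B$. Fix $R$ so large that $\mathcal T(\mathcal B)\subseteq\mathcal B$. The map $\mathcal T$ is continuous. Its image is bounded in $H^1$ and is therefore relatively compact in $\mathcal H$.

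Schauder's theorem gives a fixed point. For the corresponding $\delta$ and $\chi$, it is a $2\pi$-periodic solution of the closed loop. Finally, $\hat\omega_1=-G(\mathrm j)\hat q_1\ne0$, so $\omega$ is not constant. ∎

## References

[1] E. Mallada, C. Zhao and S. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Trans. Autom. Control*, 2017; arXiv:1410.2931.

[2] C. Zhao, U. Topcu, N. Li and S. Low, "Design and stability of load-side primary frequency control in power systems," *IEEE Trans. Autom. Control*, 2014; arXiv:1305.0585.

[3] X. Chen, C. Zhao and N. Li, "Distributed automatic load-frequency control with optimality in power systems," arXiv:1811.00892.

[4] Z. Wang, F. Liu, S. H. Low, C. Zhao and S. Mei, "Distributed frequency control with operational constraints, Part II: Network power balance," arXiv:1703.00083.

[5] L. Yang, T. Liu, Z. Tang and D. J. Hill, "Distributed optimal generation and load-side control for frequency regulation in power systems," arXiv:2002.07332.

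[6] A. Kasis, N. Monshizadeh and I. Lestas, "A distributed scheme for secondary frequency control with stability guarantees and optimal power allocation," arXiv:1806.11449.

[7] J. W. Simpson-Porco, "On stability of distributed-averaging proportional-integral frequency control in power systems," arXiv:2003.04461.

[8] D. Feijer and F. Paganini, "Stability of primal-dual gradient dynamics and applications to network optimization," *Automatica*, 2010.

[9] T. Stegink, C. De Persis and A. van der Schaft, "A unifying energy-based approach to optimal frequency and market regulation in power grids," arXiv:1510.05420.

[10] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[11] F. J. D'Amato, M. A. Rotea, A. V. Megretski and U. T. Jönsson, "New results for analysis of systems with repeated nonlinearities," *Automatica*, 2001.

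[12] A. R. Bergen and R. L. Franks, "Justification of the describing function method," *SIAM J. Control*, 1971.

[13] J. C. Doyle, "Analysis of feedback systems with structured uncertainties," *IEE Proc. D*, 1982.

[14] A. Nagurney and D. Zhang, *Projected Dynamical Systems and Variational Inequalities with Applications*. Kluwer, 1996.

[15] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.
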